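# Decodable Hidden States for Autoregressive Motion: A Sharp Threshold at Error One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Wu and Lin build a POMDP for human-robot collaboration by fitting a hidden Markov model (HMM), rather than an autoregressive one, to motion data. They read the state from each measurement by maximum likelihood. We determine how many states this design needs when the motion is one nondegenerate stationary Gaussian autoregression in $\mathbb R^n$. The HMM must match $H$ measurements within a small total variation distance $\epsilon$, and each state may be misread with probability at most $\eta$. For first-order motion and arbitrary emission densities, the least number of states is of order $(H/\epsilon^2)^{n/2}$ for $\eta=0$ and $(H/\epsilon^2)^{n/4}$ for fixed $0<\eta<1/2$. It drops to $(\log(H/\epsilon))^{n+o(1)}$ for fixed $\eta>1/2$. For motion of higher order and $\eta<1/2$, no finite number suffices once $\epsilon$ is small. The lower bounds cover Gaussian emissions and every learning algorithm. The matching constructions use non-Gaussian emissions.

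## I. INTRODUCTION

A robot that assists a person needs a tractable model of that person's motion. Zheng, Wu and Lin [1] obtain a partially observable Markov decision process (POMDP) in three steps. They infer the states of an HMM by the nonparametric method of [2], map each measurement to a state by the maximum likelihood (ML) rule, and estimate the transitions from counts.

Two choices shape this framework. The autoregressive terms of [2] are dropped, on the grounds that a driver moves within a limited area. The states are also meant to be distinguishable patterns, recognized from one measurement. The guarantees in [1] then compare the estimate with a true model that is assumed to have the same finite state space.

We ask how well such a model can do if the motion is in fact autoregressive. Our bounds concern the model class, so neither more data nor better inference can avoid them. Let $\eta$ bound the probability of misreading any given state. Consider a nondegenerate Gaussian autoregression of order $r$ in $\mathbb R^n$, a horizon $H\ge 2r+2$ and a sufficiently small error $\epsilon$. With arbitrary emission densities, the answers are as follows.

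| Order | Decoding error (fixed) | Least number of states |
|---|---|---|
| $r=1$ | $\eta=0$ | $\Theta((H/\epsilon^2)^{n/2})$ |
| $r=1$ | $0<\eta<1/2$ | $\Theta((H/\epsilon^2)^{n/4})$ |
| $r=1$ | $\eta>1/2$ | $(\log(H/\epsilon))^{n+o(1)}$ |
| $r\ge2$ | $\eta<1/2$ | no finite number |

We make two contributions. First, we prove a lower bound for recognizable states and match it for $r=1$, including the full dependence on $\eta$ as $\eta\to0$. Second, we show for $r=1$ that one half is the exact threshold. Recognizing every state 51% of the time costs polynomially many states, while 49% costs polylogarithmically many.

Section II reviews earlier work, and Sections III and IV give the definitions and the problem. Section V contains the theorems and proofs. Section VI lists what remains open.

## II. RELATED WORK

Finite approximations of autoregressions go back at least to Tauchen's partition method [3]. Finesso, Grassi and Spreij [4] study HMM approximation of stationary processes on finite alphabets, and Kontoyiannis and Meyn [5] treat diffusions. Janssens and McCrary [6] are closest to our setting. They fit HMMs to continuous Markov processes and give conditions under which the information loss tends to zero.

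For a single measurement, Ma, Wu and Yang [7] show that $\Theta(\log(1/\epsilon))$ components are needed to approximate Gaussian location mixtures with subgaussian mixing laws. Our logarithmic lower bound adapts their rank argument for trigonometric moment matrices. An argument that applies to all HMMs cannot give our polynomial bound, because Theorem 4 constructs accurate HMMs of polylogarithmic size.

Well-conditioned emissions are a standard hypothesis in spectral learning [8] and in POMDP planning and learning [9], [10]. Those works assume that the true system has this property. We measure the cost of imposing it on an approximation. We know of no earlier lower bound or threshold of this kind.

Several of our tools have classical sources. The second-order obstruction in Theorem 1 is analogous to Korovkin's theorem on the order of approximation by positive operators [11]. Lemma 1 is a form of unbiased correction for label noise [12], and Lemma 2 uses a minorization as in [13]. Theorem 3 combines nonuniform quantization [14] with mean-preserving random rounding [15]. Lemma 4 is a windowed sampling formula of the kind studied in [16].

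## III. PRELIMINARIES

**Definition 1.** An HMM $Q$ consists of a set $S$ of $L$ states, an arbitrary initial law, a time-invariant transition matrix $T$, and probability densities $b_z$ on $\mathbb R^n$ for $z\in S$. Given the state sequence $(z_t)$, the measurements $y_t\sim b_{z_t}$ are independent. The law of $(y_1,\dots,y_H)$ is $Q^H$.

We write $\mathbb E_z$ for expectation over $(Y,Y')=(y_t,y_{t+1})$ given $z_t=z$. Under $\mathbb E_z$, the variables $Y\sim b_z$ and $Y'\sim\sum_{z'}T(z'|z)b_{z'}$ are independent.

**Definition 2.** An HMM is *$\eta$-decodable* if some measurable rule $o:\mathbb R^n\to S$ satisfies $\int_{\{o=z\}}b_z\ge1-\eta$ for every $z$. It is *$\gamma$-observable*, where $0<\gamma\le1$, if $\|\sum_zv_zb_z\|_{L^1}\ge\gamma\|v\|_1$ for every $v\in\mathbb R^S$.

For the ML rule, the first condition says that the observation matrix of [1] has all diagonal entries at least $1-\eta$. Every HMM is $1$-decodable.

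**Lemma 1.** An $\eta$-decodable HMM with $\eta<1/2$ is $(1-2\eta)$-observable. In a $\gamma$-observable HMM, every $\mu:S\to\mathbb R$ has an estimator $\tilde\mu:\mathbb R^n\to\mathbb R$ with $\mathbb E_z\tilde\mu(Y)=\mu(z)$ for all $z$ and $\|\tilde\mu\|_\infty\le\|\mu\|_\infty/\gamma$.

*Proof.* Integrating $\sum_zv_zb_z(y)$ against $\operatorname{sign}(v_{o(y)})$ gives at least $(1-2\eta)\|v\|_1$. For the second claim, the functional $\sum v_zb_z\mapsto\sum v_z\mu(z)$ is well defined on a subspace of $L^1$ and has norm at most $\|\mu\|_\infty/\gamma$. The Hahn–Banach theorem extends it to an element of $L^\infty$ with the same norm. ∎

## IV. PROBLEM FORMULATION

The true motion follows the autoregressive model of [1] with a single mode:
$$y_t=\sum_{j=1}^rA_jy_{t-j}+e_t,\qquad e_t\sim\mathcal N(0,\Sigma)\text{ independent}.\tag{1}$$
Throughout, the recursion is stable, the process is stationary, and $\Sigma$ and $A_r$ are invertible. The law of $(y_1,\dots,y_H)$ is $P^H$. Positive constants $c,C,\epsilon_0$ depend only on the parameters of (1), unless a subscript shows a further dependence. The values of $c$ and $C$ may change between lines.

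**Example 1.** Three markers are tracked in space, as in [1], so $n=9$. The robot has actions $0$ and $1$, which do not affect the motion, and the reward equals the action. Given a set $B$, let the policy play $1$ only at step $H$, and only if $(y_1,\dots,y_H)\in B$. Its true value is $P^H(B)$ and its value in the model is $Q^H(B)$. Thus a model that evaluates every measurement-based policy within $\epsilon$ must satisfy $\mathrm{TV}(P^H,Q^H)\le\epsilon$.

This is the guarantee of [1, Theorem 1], required here for policies that read the measurements. We use measurements because the labels depend on the fitted model. A one-state model reproduces its own labels perfectly.

**Problem 1.** Find $L_\eta(H,\epsilon)$, the least number of states of an $\eta$-decodable HMM with $\mathrm{TV}(P^H,Q^H)\le\epsilon$.

We assume $H\ge2r+2$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le1/2$ is a small constant. We put
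$$\delta=\epsilon/\sqrt H,\qquad m=\log(H/\epsilon).$$

## V. MAIN RESULTS

### A. Testing a model over the horizon

All our lower bounds come from a statistic of a few consecutive measurements. Let $V$ be the covariance of $r$ consecutive measurements given the preceding $r$. It is invertible because $\Sigma$ is. Draw $X=(y_{t-1},\dots,y_{t-r})$ from the density $\nu=\mathcal N(0,V/2)$, and generate $Y=y_t$ and $Y'=y_{t+1}$ by (1). Write $\hat{\mathbb E}$ for expectation under this centered Gaussian law.

**Lemma 2.** Let $F$ be a real function with $|F|\le1$ and $\hat{\mathbb E}F(X,Y,Y')=-\theta<0$. If $\mathbb E_zF(x,Y,Y')\ge0$ for all $x$ and $z$, then
$$\mathrm{TV}(P^H,Q^H)\ge c\min\{1,\theta\sqrt H\}.$$

*Proof.* Cut the measurements into blocks $(X_i^-,X_i,Y_i,Y_i')$ of length $r+r+1+1$. Choose a ball $B$ with $P(X_i^-\in B)\ge3/4$. The conditional density $p(x|x^-)$ of $X_i$ is Gaussian with covariance $V$, and its mean is bounded for $x^-\in B$. Hence, for a constant $0<c_0\le1$,
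$$w(x^-,x)=c_0\mathbf 1_B(x^-)\,\nu(x)/p(x|x^-)\in[0,1].$$
Put $W_i=w(X_i^-,X_i)F(X_i,Y_i,Y_i')$.

Under $Q$, the mean of $W_i$ given the earlier blocks is nonnegative. To see this, condition also on $X_i^-$, $X_i$ and the state that emits $Y_i$. Under $P$, its mean given the earlier blocks and $X_i^-$ is $-c_0\theta\mathbf 1_B(X_i^-)$.

Let $N=\min\{\lfloor H/(2r+2)\rfloor,\lfloor\theta^{-2}\rfloor\}\ge1$ and $S_i=W_1+\dots+W_i$. Let $\tau$ be the first $i$ with $|S_i|>3\sqrt N$, capped at $N$. Then $|S_\tau|\le4\sqrt N$ and $\mathbb E_QS_\tau\ge0$.

Under $P$, the sums $S_i$ lie within $\theta N\le\sqrt N$ of a centered martingale whose final variance is at most $N$. Kolmogorov's inequality gives $P(\tau<N)\le1/4$. Therefore
$$\mathbb E_PS_\tau=-c_0\theta\sum_{i=1}^NP(\tau\ge i,\ X_i^-\in B)\le-c_0\theta N/2.$$
The two expectations differ by at most $8\sqrt N\,\mathrm{TV}(P^H,Q^H)$. So the distance is at least $c_0\theta\sqrt N/16$. ∎

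### B. Lower bounds for decodable states

**Theorem 1.** Let $r=1$. Let $Q$ have $L$ states and be $\gamma$-observable and $\eta$-decodable, with $0\le\eta\le1$. With $h=L^{-1/n}$,
$$\mathrm{TV}(P^H,Q^H)\ge c\min\Big\{1,\ \gamma\sqrt H\,\frac{h^2}{h+\eta}\Big\}.\tag{2}$$
Consequently, for $0\le\eta\le\eta_0<1/2$,
$$L_\eta(H,\epsilon)\ge c_{\eta_0}\big(\delta(\delta+\eta)\big)^{-n/2}.$$

*Proof.* Let $\phi(y)\in\mathbb R^{2n}$ list the cosines and sines of the coordinates of $y$. Under $\hat{\mathbb E}$, the variables $X$ and $Y'$ are independent Gaussians given $Y$. Their conditional means are invertible linear functions of $Y$, because $A_1$ is invertible.

If $U\sim\mathcal N(By,\Omega)$, then $\mathbb Ee^{i\langle a,U\rangle}$ is a positive constant times $e^{i\langle B^\top a,y\rangle}$. So there are bounded functions $\phi_-$ and $\phi_+$, depending only on (1), such that
$$\hat{\mathbb E}[\phi_-(X)\mid Y]=\hat{\mathbb E}[\phi_+(Y')\mid Y]=\phi(Y).$$

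Set $\mu(z)=\mathbb E_z\phi_+(Y')$. Lemma 1, applied to each coordinate, gives $\tilde\mu$ with $\mathbb E_z\tilde\mu(Y)=\mu(z)$ and $|\tilde\mu|\le C/\gamma$. Define
$$F_1=|\phi(Y)|^2+\langle\tilde\mu(Y)-2\phi(Y),\phi_+(Y')\rangle+\langle\phi_-(X),\phi_+(Y')-\tilde\mu(Y)\rangle.$$
Under $\hat{\mathbb E}$, conditioning on $Y$ replaces both $\phi_-$ and $\phi_+$ by $\phi(Y)$, and all terms cancel. Under $\mathbb E_z$ with $X=x$ fixed, the last term has mean zero, and $Y$ and $Y'$ are independent. Thus
$$\hat{\mathbb E}F_1=0,\qquad\mathbb E_zF_1=\mathbb E_z|\phi(Y)-\mu(z)|^2.\tag{3}$$

Let $o$ be the decoding rule. Let $v(y)$ be the unit vector along $\mu(o(y))-\phi(y)$, or zero if this difference vanishes. Let $\Delta(y)=\min_z|\phi(y)-\mu(z)|$. For $0<\lambda\le1$, put
$$F=F_1+\lambda\langle v(Y),\phi_+(Y')-\phi(Y)\rangle-\lambda\Delta(Y)+\eta\lambda^2.$$
Fix $z$ and write $\rho=|\phi(Y)-\mu(z)|\ge\Delta(Y)$. By (3),
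$$\mathbb E_zF=\eta\lambda^2+\mathbb E_z\big[\rho^2+\lambda\langle v(Y),\mu(z)-\phi(Y)\rangle-\lambda\Delta(Y)\big].$$
If $o(Y)=z$, the inner product equals $\rho$ and the bracket is nonnegative. Otherwise the bracket is at least $\rho^2-2\lambda\rho\ge-\lambda^2$. The second case has probability at most $\eta$, so $\mathbb E_zF\ge0$.

On the other hand, $\hat{\mathbb E}F=-\lambda\hat{\mathbb E}\Delta(Y)+\eta\lambda^2$. Under $\hat{\mathbb E}$, the law of $Y$ modulo $2\pi$ has a bounded density. Hence $\phi(Y)$ lies in any given ball of radius $s$ with probability at most $Cs^n$. A union bound over the $L$ points $\mu(z)$ gives $\hat{\mathbb E}\Delta(Y)\ge c_1h$ for a constant $0<c_1\le1$.

The choice $\lambda=c_1h/(2(h+\eta))$ yields
$$\hat{\mathbb E}F\le-\frac{c_1^2h^2}{4(h+\eta)}.$$
Since $|F|\le C/\gamma$, Lemma 2 applied to $\gamma F/C$ proves (2).

Finally, suppose $\eta\le\eta_0$ and the distance is at most $\epsilon\le\epsilon_0$. Lemma 1 and (2) give $h^2\le C_{\eta_0}\delta(h+\eta)$. Solving this quadratic inequality gives $h^2\le C_{\eta_0}\delta(\delta+\eta)$. ∎

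Taking $\eta=1$ in (2) shows that every $\gamma$-observable model of accuracy $\epsilon$ needs at least $c(\gamma/\delta)^{n/2}$ states. For higher orders, adding states does not help.

**Theorem 2.** Let $r\ge2$. Every $\gamma$-observable HMM, of any size, satisfies
$$\mathrm{TV}(P^H,Q^H)\ge c\min\{1,\gamma\sqrt H\}.$$
In particular, $L_\eta(H,\epsilon)=\infty$ if $\eta<1/2$ and $\epsilon<c(1-2\eta)$.

*Proof.* Choose $w=(w_1,\dots,w_r)\in(\mathbb R^n)^r$ with $w_{r-1}\ne0$, with $w_r=-A_r^{-1}A_{r-1}w_{r-1}$, and with all other blocks zero. Since $X$ has invertible covariance, some linear functional $U$ of $X$ has $\operatorname{Cov}(X,U)=w$. By (1),
$$\operatorname{Cov}(Y,U)=0,\qquad\operatorname{Cov}(Y',U)=A_rw_{r-1}\ne0.$$
So $U$ is independent of $Y$, and some linear functional $U'$ of $Y'$ has $\operatorname{Cov}(U,U')<0$.

Apply Lemma 1 to $\mu(z)=\mathbb E_z\sin U'$, and let $F=\sin U\,(\sin U'-\tilde\mu(Y))$. Then $|F|\le2/\gamma$, and $\mathbb E_zF=0$ for each fixed $x$. Moreover,
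$$\hat{\mathbb E}F=\hat{\mathbb E}[\sin U\sin U']=e^{-(\operatorname{Var}U+\operatorname{Var}U')/2}\sinh\operatorname{Cov}(U,U'),$$
which is a negative constant. Lemma 2 gives the bound, and Lemma 1 gives the last claim. ∎

### C. A matching construction

From now on $r=1$. Split each step of (1) into
$$u_{t+1}=A_1y_t+e_t',\qquad y_{t+1}=u_{t+1}+e_t'',$$
with independent noises of law $\mathcal N(0,\Sigma/2)$. Let $p(u,y,u')$ be the stationary density of $(u_t,y_t,u_{t+1})$. It is a nondegenerate Gaussian, and $u$ and $u'$ are independent given $y$. It suffices to approximate $p$ by a sum of nonnegative products.

**Lemma 3.** Let $q=\sum_{z\in S}a_z(u)b_z(y)c_z(u')$ be a probability density, where $a_z\ge0$ and $b_z,c_z$ are probability densities. Some HMM with emissions $b_z$ satisfies
$$\mathrm{KL}(P^H\|Q^H)\le H\,\mathrm{KL}(p\|q),\qquad\mathrm{TV}(P^H,Q^H)\le2H\,\mathrm{TV}(p,q).$$

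*Proof.* Draw $u_1$ from its true law. Given $u_t$, choose $z_t$ with probability proportional to $a_z(u_t)$, or choose a fixed state if all these numbers vanish. Then draw $y_t\sim b_{z_t}$ and $u_{t+1}\sim c_{z_t}$ independently. The process $(z_t,y_t)$ is an HMM.

This process uses the kernel $q(y,u'|u)$ where the true one uses $p(y,u'|u)$. The first bound follows from the chain rule and data processing. For the second, replace the kernels one at a time, starting from the last. Each replacement costs at most $\int p(u)\,\mathrm{TV}(p(\cdot|u),q(\cdot|u))\,du\le2\,\mathrm{TV}(p,q)$. ∎

**Theorem 3.** Let $r=1$ and $0\le\eta\le1$. Then
$$L_\eta(H,\epsilon)\le C\big(\delta(\delta+\eta)\big)^{-n/2},$$
and the decoding rule can be taken to be the ML rule.

*Proof.* Write $p=p(y)f_y(u,u')$. Each $f_y$ is a product density, and in suitable linear coordinates $f_y=\mathcal N(By,I)$ for a fixed matrix $B$. We round $y$ to a node $y_z$ with probability $\pi_z(y)$ and set
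$$q=\sum_zp(y)\pi_z(y)f_{y_z}.$$
This has the form in Lemma 3, with $b_z=p\pi_z/w_z$ and $w_z=\int p\pi_z$. Also $\mathrm{KL}(p\|q)=\int p(y)D(y)\,dy$, where $D(y)=\mathrm{KL}(f_y\|\sum_z\pi_z(y)f_{y_z})$.

*Cost of rounding.* Fix $y$. Let $\xi=y_z-y$ be the random rounding error and let $v=\mathbb E|\xi|^2$. Convexity gives $D(y)\le Cv$. We claim that
$$D(y)\le Cv^2\qquad\text{if }\mathbb E\xi=0\text{ and }|\xi|_\infty\le2.\tag{4}$$
Put $\zeta=B\xi$. After centering, the density ratio of the mixture to $f_y$ is $R(x)=\mathbb Ee^{\langle\zeta,x\rangle-|\zeta|^2/2}$. Jensen's inequality gives $R\ge c$. For standard Gaussian $x$ and an independent copy $\zeta'$ of $\zeta$,
$$D(y)=\mathbb E[R-1-\log R]\le C\,\mathbb E(R-1)^2=C\big(\mathbb Ee^{\langle\zeta,\zeta'\rangle}-1\big)\le Cv^2.$$
The last step holds because $\langle\zeta,\zeta'\rangle$ is bounded and has mean zero.

*The grid.* For $N\ge2$, cut each axis at the points $x_i=i/(N-|i|)$, $|i|<N$. Consecutive points satisfy
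$$x_{i+1}-x_i=\frac N{(N-|i|)(N-|i+1|)}=\frac{(1+|x_i|)(1+|x_{i+1}|)}N.$$
The $(2N)^n$ cells are the states. In each coordinate, the node $y_z$ is the left endpoint of the interval, or its finite endpoint if the interval is unbounded. With $\omega(y)=1+|y|_\infty$, every $y$ in cell $z$ satisfies
$$\omega(y_z)\le2\omega(y),\qquad|y-y_z|_\infty\le2\omega(y)^2/N.\tag{5}$$
Rounding every $y$ to the node of its own cell therefore gives $\mathrm{KL}(p\|q)\le C/N^2$. The emissions then have disjoint supports, so the ML rule makes no errors.

*Rare long jumps.* Let $K\ge18n$ be an integer. Call cell $z$ central if $4K\omega^3\le N$, where $\omega=\omega(y_z)$. If $x_i$ is a coordinate of its node, then $s=N-|i|\ge N/\omega\ge4K$. Hence $N-|i'|\in[s/2,3s/2]$ for $i\le i'\le i+K+1$.

The $K+1$ intervals starting at $x_i$ are therefore bounded. Their lengths are at most $4\omega^2/N$ and lie within a factor $9$ of each other. Their total length is at most $2/\omega$, so $p(y)$ varies by a bounded factor on the box that these intervals span.

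Let $y$ lie in a central cell, and let its $j$th coordinate $y^{(j)}$ lie in $[x_i,x_{i+1})$. For each $j$, with probability
$$\frac{y^{(j)}-x_i}{x_{i+K}-x_i}\le\frac9K,$$
round $y$ to the node of the cell $K$ places further along axis $j$. With the remaining probability, use its own cell. Then $\mathbb E\xi=0$, $|\xi|_\infty\le2$ and $v\le CK\omega(y)^4/N^2$. By (4), $D(y)\le CK^2\omega(y)^8/N^4$.

In a noncentral cell, always use the cell's own node. There $1\le32K\omega(y)^3/N$, so (5) gives
$$D(y)\le C\omega(y)^4/N^2\le CK^2\omega(y)^{10}/N^4.$$
Integrating over $y$ gives $\mathrm{KL}(p\|q)\le CK^2/N^4$.

*Decoding.* Let $P_z$ be the probability of cell $z$. Cells joined by a jump have comparable probabilities, and each state receives jumps from at most $n$ cells. Thus state $z$ receives mass at most $CP_z/K$ from outside its cell, and $w_z=(1+O(1/K))P_z$.

On cell $z$ we have $b_z/p\ge c/P_z$, while $b_{z'}/p\le C/(KP_z)$ for $z'\ne z$. Once $K$ exceeds a constant, the ML rule returns the cell containing $y$. Its error in each state is then at most $C/K$.

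For $\eta>0$, take $K=\lceil C/\eta\rceil$. By Lemma 3 and Pinsker's inequality, $N=\lceil C/\delta\rceil$ suffices without jumps, and $N=\lceil C/\sqrt{\eta\delta}\rceil$ suffices with them. The smaller choice proves the theorem. ∎

Theorems 1 and 3 determine $L_\eta$ up to constants, uniformly for $0\le\eta\le\eta_0<1/2$. In particular, states defined by any hard partition of the measurement space need the square of the number that suffices at a fixed positive decoding error.

### D. Decoding error above one half

When $\eta>1/2$, two states may share an emission density. Such pairs can carry negative interpolation weights, which permits interpolation of very high accuracy. We need a kernel that decays exponentially although its nodes are only logarithmically dense.

**Lemma 4.** Fix $K\ge1$. For every $M\ge2$ there are an integer $1\le D\le C_K\log M$ and a smooth real function $k$ with the following properties:

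- $k(j/D)=\mathbf 1\{j=0\}$ for all integers $j$.
- $|k(x)|+|k'(x)|/D\le C_Ke^{-K|x|}$ for all real $x$.
- For all real $x$ and $|\theta|\le K/2$,
$$\Big|\sum_{j\in\mathbb Z}k(x-j/D)e^{\theta j/D}-e^{\theta x}\Big|\le e^{-M}e^{\theta x}.$$

*Proof.* Let $\chi(s)$ be the probability density proportional to $\exp(-\cosh s)$, and let $\psi(x)=\int\chi(s)e^{isx}ds$. For $|\operatorname{Im}s|\le1$ we have $|\chi(s)|\le C\exp(-e^{|\operatorname{Re}s|}/4)$, since $\cos1>1/2$. Shifting the contour gives $|\psi(x)|+|\psi'(x)|\le Ce^{-|x|}$. Put
$$k(x)=\psi(Kx)\frac{\sin\pi Dx}{\pi Dx}.$$
The first two properties follow.

The Fourier transform of $k$ is $\hat k(t)=D^{-1}\int_{(t-\pi D)/K}^{(t+\pi D)/K}\chi$. By analyticity, this identity holds for $|\operatorname{Im}t|<K$. Poisson summation applied to $k(x)e^{-\theta x}$ gives
$$\sum_jk(x-j/D)e^{-\theta(x-j/D)}=\sum_{l\in\mathbb Z}e^{2\pi iDlx}\int_{(2l-1)\pi D/K}^{(2l+1)\pi D/K}\chi(s-i\theta/K)\,ds.$$
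The integral of $\chi(s-i\theta/K)$ over $\mathbb R$ is $1$. So the right side differs from $1$ by at most
$$2\int_{|s|>\pi D/K}|\chi(s-i\theta/K)|\,ds\le C\exp(-e^{\pi D/K}/4).$$
This is at most $e^{-M}$ for a suitable $D\le C_K\log M$. ∎

**Theorem 4.** Let $r=1$ and $1/2<\eta\le1$. Then
$$c\,m^n\le L_\eta(H,\epsilon)\le C_\eta\,m^n(\log m)^{2n(n+1)}.$$
The upper bound holds for the ML rule with a suitable deterministic choice among ties.

*Proof of the upper bound.* In this proof $|\cdot|$ is the maximum norm. Let $M\ge2$ be an integer, to be chosen of order $m$, and replace the variable $y$ by $\sqrt M\,y$. Define
$$\Phi_y(u,u')=p(u,y,u')\,\mathbf 1\{|u|,|u'|\le\sqrt M\}.$$
For each $y$, this is a function of $u$ times a function of $u'$. The mass of $p$ outside $\{|y|\le M-1,\ |u|,|u'|\le\sqrt M\}$ is at most $Ce^{-cM}$.

Since $\log p$ is quadratic,
$$\Phi_{x+\xi}=\Phi_x\exp(\langle\theta,\xi\rangle-\Gamma(\xi)).\tag{6}$$
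Here $\Gamma$ is a quadratic form with $0\le\Gamma(\xi)\le C_1|\xi|^2/M$. The gradient $\theta=\theta(x,u,u')$ satisfies $\|\theta\|_1\le C_1$ for $|x|\le2M$ and $|u|,|u'|\le\sqrt M$. The constant $C_1$ does not depend on $M$.

Put $\alpha=e^{-C_1}/4$ and apply Lemma 4 with $K=2C_1+\log(1/\alpha)+2$.

*Step 1: the states.* Let $1/h$ be a multiple of $D$, chosen in Step 4. The nodes are the points $x\in h\mathbb Z^n$ with $|x|\le2M$, and their cells are $I_x=x+[0,h)^n$. Let
$$\Lambda=\{d\in D^{-1}\mathbb Z^n:|d|\le M\},\qquad\Lambda_1=\{d\in\Lambda:0<|d|\le1\}.$$
We use two kinds of groups $g$ based at a node $x$:

- The *single* $g=x$ has the function $G_g=\Phi_x$.
- The *pair* $g=(x,d)$, where $d\in\Lambda_1$ and $x+d$ is a node, has the function $G_g=\Phi_x-\alpha\Phi_{x+d}$.

By (6), the ratio $\alpha\Phi_{x+d}/\Phi_x$ is a positive product function bounded by $1/4$. Write it as $s(u)t(u')$ with $0<s,t\le1/2$. Then
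$$G_{(x,d)}=\Phi_x(1-s)+\Phi_x\,s\,(1-t)$$
is a sum of two nonnegative products. Thus any sum $\sum_g\beta_g(y)G_g$ with $\beta_g\ge0$ has, after normalization, the form in Lemma 3. A single contributes one state and a pair contributes two, with emission density proportional to $\beta_g$.

*Step 2: signed interpolation.* Let $|x|\le M$ and $y=x+\xi\in I_x$. Apply Lemma 4 in each coordinate of $e^{\langle\theta,\xi\rangle}$. The terms with $d\notin\Lambda$ total at most $C\sum_{|d|>M}e^{-2|d|}\le CD^ne^{-M}$. Using (6), we obtain
$$\Phi_x+\sum_{d\in\Lambda}c_d(y)\Phi_{x+d}=\big(1+O(D^ne^{-M})\big)\Phi_y,\tag{7}$$
where
$$c_d(y)=e^{\Gamma(d)-\Gamma(\xi)}\prod_{j=1}^nk(\xi_j-d_j)-\mathbf 1\{d=0\}.$$
Each $c_d$ vanishes at $\xi=0$, and $\Gamma(d)\le C_1|d|$ on $\Lambda$. The bounds on $k$ and $k'$ give
$$|c_d(y)|\le CDh\,\alpha^{|d|}e^{-2|d|}.\tag{8}$$

Define $\tilde q$ as the left side of (7) on these cells, as $\Phi_x$ on the remaining cells $I_x$, and as zero elsewhere. Since $\Phi_x\le C\Phi_y$ for $y\in I_x$,
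$$\|\tilde q-p\|_1\le Ce^{-cM}.\tag{9}$$
The next two steps rewrite $\tilde q$ without changing it.

*Step 3: removing negative weights.* Suppose $c_d(y)<0$ and $d\ne0$. Let $\ell=\lceil|d|\rceil$, and obtain $d^i$ by clipping every coordinate of $d$ to $[-i,i]$. Then $d^0=0$, $d^\ell=d$, and consecutive differences lie in $\Lambda_1$. In (7), substitute the telescoping identity
$$-\Phi_{x+d}=\alpha^{-\ell}\Big(\sum_{i=0}^{\ell-1}\alpha^iG_{(x+d^i,\;d^{i+1}-d^i)}-\Phi_x\Big).$$
On each cell $I_x$ we now have $\tilde q=\Phi_x+\sum_g\sigma_g(y)G_g$. Every $\sigma_g(y)$ is nonnegative, except possibly for the single $g=x$.

By (8), each $d$ contributes at most $CDh\,e^{-2|d|}$ to $|\sigma_g(y)|$. For fixed $g$ and $d$, it contributes on at most $|d|+2$ cells, because $g$ must be based at one of the points $x+d^i$. Summing over $d$ gives
$$|\sigma_g|\le\vartheta,\qquad\int|\sigma_g|\le\vartheta h^n,\qquad\text{where }\vartheta=CD^{n+1}h.\tag{10}$$

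*Step 4: a decision region for each group.* Put $\tau=\min\{1/10,\,2\eta-1\}$ and $\kappa=\tau/\#\Lambda_1$. Choose $h$ so that $\vartheta\le\tau\kappa/2$. This is possible with $1/h\le C_\eta D^{2n+1}$.

Give the pairs $g=(x,d)$ disjoint regions $R_g\subset I_x$ of volume $\kappa h^n$. Let $R_x$ be the rest of $I_x$, which has volume at least $(1-\tau)h^n$. On $R_{(x,d)}$, substitute
$$\tfrac12\Phi_x=\tfrac12G_{(x,d)}+\tfrac\alpha2\Phi_{x+d}.$$
Now $\tilde q=\sum_g\beta_gG_g$ with all $\beta_g\ge0$. Write $W_g=h^{-n}\int\beta_g$. The ML rule compares the ratios $\beta_g/W_g$, and (10) gives the following bounds.

- For a pair, $\kappa/2\le W_g\le(1+\tau)\kappa/2$ and $\beta_g\ge1/2$ on $R_g$. Its ratio exceeds $9$ on $R_g$ and is at most $\tau$ elsewhere.
- For a single, $1-2\tau\le W_x\le1+2\tau$ and $\beta_x\ge1-\tau$ on $R_x$. Its ratio is below $2$ everywhere, at least $3/4$ on $R_x$, and at most $1/8$ on the region of any other single.

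Hence the ML rule selects group $g$ on $R_g$. The two states of a pair tie, and we assign half the volume of $R_g$ to each. A single is decoded correctly with probability at least $(1-2\tau)/(1+2\tau)\ge2/3$. Each state of a pair is decoded correctly with probability at least
$$\frac{\kappa/4}{(1+\tau)\kappa/2}\ge\frac{1-\tau}2\ge1-\eta.$$

Normalizing $\tilde q$ leaves the emissions unchanged and at most doubles the error in (9). By Lemma 3, $M=\lceil Cm\rceil$ gives accuracy $\epsilon$. The number of states is at most
$$C(M/h)^nD^n\le C_\eta M^nD^{2n(n+1)}.\qquad∎$$

*Proof of the lower bound.* Let $Q$ be any HMM with $L$ states, and put $J=\lfloor L^{1/n}\rfloor+1$. Let $\bar Y$ be the linear image of $Y$ with $\operatorname{Cov}(X,\bar Y)=I$ under $\hat{\mathbb E}$. Consider the random matrix
$$\Psi=\big[e^{i\langle a,X\rangle+i\langle b,\bar Y\rangle}\big]_{a,b},\qquad a,b\in J^{-1/2}\{0,\dots,J-1\}^n.$$
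We have $\hat{\mathbb E}\Psi=D_1W^{\otimes n}D_2$. Here $D_1$ and $D_2$ are diagonal with entries at least $e^{-CJ}$, and $W=[e^{-jl/J}]_{0\le j,l<J}$.

The matrix $W$ is Vandermonde, and its nodes satisfy $|e^{-j/J}-e^{-l/J}|\ge|j-l|/(eJ)$. The absolute coefficients of its $j$th Lagrange polynomial therefore sum to at most
$$\frac{(2eJ)^{J-1}}{j!\,(J-1-j)!}\le e^{CJ}.$$
So the least singular value of $\hat{\mathbb E}\Psi$ is at least $e^{-CJ}$.

Let $\mathcal V$ be the space of matrices whose rows lie in the span of the $L$ vectors $(\mathbb E_ze^{i\langle b,\bar Y\rangle})_b$. It contains $\mathbb E_z\Psi$ for every $z$ and every fixed $X=x$. Its members have rank at most $L<J^n$, so its Frobenius distance from $\hat{\mathbb E}\Psi$ is at least $e^{-CJ}$.

Let $\Xi$ be the normalized projection of $\hat{\mathbb E}\Psi$ onto $\mathcal V^\perp$, and put $F=-J^{-n}\operatorname{Re}\langle\Xi,\Psi\rangle$. Then $|F|\le1$, $\mathbb E_zF=0$ and $\hat{\mathbb E}F\le-e^{-CJ}$. If $Q$ has accuracy $\epsilon\le\epsilon_0$, Lemma 2 gives $e^{-CJ}\le C\delta$. Since $\log(1/\delta)\ge m/2$ and $J\le2L^{1/n}$, we obtain $L\ge cm^n$. ∎

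**Example 2.** Let the nine coordinates of Example 1 follow a fixed first-order model (1). If the ML rule must recognize every state with probability $0.51$, then $\Theta((H/\epsilon^2)^{9/4})$ states are necessary and sufficient. The same order holds for $0.99$. For $0.49$, the answer is $(\log(H/\epsilon))^{9+o(1)}$.

## VI. CONCLUSIONS

An HMM whose states can be recognized from one measurement is an expensive substitute for even one autoregressive mode. For nondegenerate first-order Gaussian motion, we found the exact order of its size below decoding error $1/2$ and the exact logarithmic exponent above it. For higher orders and error below $1/2$, its accuracy is limited regardless of its size. These bounds limit any extension of the guarantee in [1] to autoregressive motion and measurement-based policies. They do not contradict the theorems of [1], which assume a finite true model.

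The lower bounds apply to the Gaussian emissions of [1]. Our constructions are not Gaussian, so a decodable Gaussian model may need more states, or may not exist. We also leave open the boundary $\eta=1/2$ and the range $\eta>1/2$ for $r\ge2$.
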